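\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\clon}{\mathsf{CLoN}}
\newcommand{\eclon}{\mathsf{CLoNE}}
\newcommand{\ph}{\varphi}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\up}{{\uparrow}}
\newcommand{\ax}[1]{\mathsf{#1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Completeness and Incompleteness for\\ Non-iterative Modal Extensions of \textsf{CLoN}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
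\maketitle

\begin{abstract}
In this paper we determine which extensions of the non-normal modal logic $\eclon$ by non-iterative axioms and rules are complete for bi-neighborhood frames. Vaz Silva and Skurt proved completeness under the hypothesis of canonicity. We give a complete calculus for the frames of every non-iterative extension. It follows that, for non-trivial extensions of this kind, canonicity, completeness and the finite model property are all equivalent to closure under an explicit set of rules. In contrast to the classical case these properties can fail, and it is undecidable whether they hold. For every combination of the non-iterative axioms listed by Vaz Silva and Skurt, however, the question is settled by four simple conditions. Three of their axioms define a class of frames whose logic cannot be axiomatized in finitely many variables by axioms and rules valid in that class.
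\end{abstract}

\section*{Introduction}

In this paper we study the completeness problem for modal logics based on $\clon$, the logic of \cite{BCK} that has a classical positive fragment and no principles for negation. Building on \cite{DON} and \cite{DS}, the authors of \cite{VS} introduced its modal expansion $\eclon$, together with a semantics in which each operator has one neighborhood function for verification and one for rejection. Their main theorem says that every \emph{canonical} extension of $\eclon$ is complete, and they apply it to $\eclon$ itself. They also give frame conditions for fourteen axiom schemes, without deciding whether the resulting logics are canonical.

There are good reasons to expect that they are. First, all of these schemes except $\ax4$ are \emph{non-iterative}: they do not nest modal operators. Second, over classical logic every non-iterative modal logic is well behaved. Weak completeness and the finite model property go back to \cite{Lewis}, canonicity was proved in \cite{Sur}, and a coalgebraic version is given in \cite{FS}. These are the closest general results known to us.

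Over $\clon$ the expectation is wrong. In a frame any set can be a rejection set, but in the calculus a formula need not be equivalent to a negation. A translation into classical logic therefore describes the frames, but does not tell us what is derivable. We prove the following.
\begin{enumerate}
\item For every set of non-iterative axioms and rules, two syntactic operations produce a complete calculus for its frames. For non-trivial non-iterative logics this gives the converse of the theorem of \cite{VS}, an exact criterion for its hypothesis, and the finite model property whenever the hypothesis holds (Theorem~\ref{t-main}).
\item For every combination of the non-iterative axioms listed in \cite{VS} we decide completeness (Theorem~\ref{t-class}). With two operators there are $2^{30}$ such combinations. The result extends to $\ax4$ under additional assumptions, for example when all operators are monotone.
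\item Completeness is undecidable for finite sets of non-iterative axioms in general (Proposition~\ref{p-undec}). Moreover, incompleteness cannot always be repaired by finitely many axioms and rules valid in the frames (Theorem~\ref{t-nfa}).
\end{enumerate}

The use of finite Boolean algebras of formulas is due to Lewis, and the use of compactness to obtain canonicity is due to Surendonk. Our resolution operation is related to variable elimination in \cite{DP} and to the resolution of modal rules in \cite{SP}. In the latter work resolution is applied to rule sets that are already complete, whereas here it produces new theorems.

We proceed as follows. Section~\ref{s-base} recalls $\eclon$ and its semantics. Section~\ref{s-main} presents the calculus for non-iterative extensions and proves soundness and completeness. Section~\ref{s-ext} contains the classification and the two limitative results. Section~\ref{s-phil} draws some consequences for deontic logic, and Section~\ref{s-final} lists what remains open.

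\section{\textsf{CLoN} and \textsf{CLoNE}}\label{s-base}

Formulas are built from denumerably many variables by $\neg,\wedge,\vee,\to$ and unary operators $\Box_i$, where $i$ ranges over a finite set $I\supseteq\{1,2\}$. We write $\Box$ for $\Box_1$ and $\Diamond$ for $\Box_2$. In \cite{VS} we have $I=\{1,2\}$. The logic $\clon$ is given by modus ponens and all substitution instances of the classical tautologies in $\wedge,\vee,\to$. To obtain $\eclon$, in the version of \cite[Section 3]{VS}, add for each $i$ the rules
\[
(\ax{Ext})\ \ \ph\leftrightarrow\psi\,/\,\Box_i\ph\leftrightarrow\Box_i\psi,
\qquad
(\neg\ax{Ext})\ \ \neg\ph\leftrightarrow\neg\psi\,/\,\neg\Box_i\ph\leftrightarrow\neg\Box_i\psi .
\]
Rules have finitely many premises, and axioms are rules without premises. The logic $L=\eclon+\mR$ is the set of formulas derivable when all substitution instances of the rules in $\mR$ are added. We write $\Gamma\vdash_L\ph$ if $\ph$ follows from $L\cup\Gamma$ by modus ponens.

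\begin{definition}
A \emph{frame} is a non-empty set $W$ with \emph{n-functions} $N_i^+,N_i^-:W\to\mP\mP W$ for $i\in I$. A \emph{model} on it gives each formula a \emph{verification set} $[\ph]^+\subseteq W$ and a \emph{rejection set} $[\ph]^-\subseteq W$ such that
\begin{align*}
[\ph\wedge\psi]^+&=[\ph]^+\cap[\psi]^+, & [\neg\ph]^+&=[\ph]^-,\\
[\ph\vee\psi]^+&=[\ph]^+\cup[\psi]^+, & [\Box_i\ph]^+&=\{w:[\ph]^+\in N_i^+(w)\},\\
[\ph\to\psi]^+&=\overline{[\ph]^+}\cup[\psi]^+, & [\Box_i\ph]^-&=\{w:[\ph]^-\in N_i^-(w)\}.
\end{align*}
A formula $\ph$ \emph{holds} in a model if $[\ph]^+=W$. A rule is \emph{valid} in a frame if its conclusion holds in every model on the frame in which its premises hold. For $L=\eclon+\mR$, an \emph{$L$-frame} is a frame validating $\mR$.
\end{definition}

Here $\overline X=W\setminus X$, and we also write $\up X=\{Y\subseteq W:X\subseteq Y\}$. For a class $\mK$ of frames, $L(\mK)$ is the set of formulas valid in $\mK$. We write $\Gamma\vDash_\mK\ph$ if, in all models on frames from $\mK$, every world that verifies all of $\Gamma$ verifies $\ph$.

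\begin{remark}\label{r-free}
A model is determined by the verification sets of the variables and the rejection sets of the formulas that do not begin with a modal operator. These can be chosen freely, as in \cite[Remark 10]{VS}. For each substitution $\sigma$, the map $\ph\mapsto[\sigma\ph]^\pm$ is again a model, so validity is preserved under substitution. The formulas holding in a given model include the axioms of $\clon$ and are closed under modus ponens, $(\ax{Ext})$ and $(\neg\ax{Ext})$. In particular, $L$ is sound for its frames.
\end{remark}

Let $\mK$ be the class of $L$-frames. We call $L$ \emph{complete} if $\vdash_L$ and $\vDash_\mK$ coincide, and \emph{weakly complete} if $L=L(\mK)$. It has the \emph{finite model property} if each non-theorem fails in a finite $L$-frame.

An \emph{$L$-theory} is a set closed under $\vdash_L$. It is \emph{trivial} if it contains all formulas, and \emph{prime} if it is non-trivial and contains a disjunct of each disjunction it contains. Since $\ph\vee(\ph\to\psi)\in L$, membership in a prime theory obeys the classical truth tables for $\wedge,\vee,\to$. For non-trivial $L$, let $W_L$ be the set of prime $L$-theories, and put $[\ph]^+_L=\{\Gamma\in W_L:\ph\in\Gamma\}$ and $[\ph]^-_L=[\neg\ph]^+_L$. The logic $L$ is \emph{canonical} if there is an $L$-frame on $W_L$ such that, for all $\Gamma$, $i$ and $\ph$,
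\begin{equation}\label{e-can}
[\ph]_L^+\in N_i^+(\Gamma)\iff\Box_i\ph\in\Gamma,
\qquad
[\ph]_L^-\in N_i^-(\Gamma)\iff\neg\Box_i\ph\in\Gamma .
\end{equation}

We use two results from \cite[Lemma 2.11, Theorem 2.13 and Section 3]{VS}.

\begin{lemma}[Extension]\label{l-prime}
Whenever $\Gamma\nvdash_L\ph$, some prime $L$-theory includes $\Gamma$ and omits $\ph$.
\end{lemma}

\begin{theorem}\label{t-VS}
Canonical extensions of $\eclon$ are complete.
\end{theorem}

\section{Non-iterative extensions of \textsf{CLoNE}}\label{s-main}

\subsection{Hilbert-calculus}

A rule is \emph{non-iterative} if its premises contain no modal operator and no modal operator in its conclusion lies in the scope of another. Negation may occur anywhere. For the purpose of writing rules, divide the variables into infinitely many \emph{positive} ones $p,p',r,\dots$ and infinitely many \emph{negative} ones $q,q',\dots$. Arbitrary formulas may still be substituted for either kind.

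\begin{definition}
A \emph{term} is built by $\wedge,\vee,\to$ from positive variables and formulas $\neg q$ with $q$ negative. A \emph{separated formula} is built by $\wedge,\vee,\to$ from terms $t$, formulas $\Box_it$, and formulas $\neg\Box_iq$ with $q$ negative. A \emph{separated rule} has terms as premises and a separated formula as conclusion.
\end{definition}

\begin{definition}[Separation]
Let $\rho$ be a non-iterative rule, renamed so that all its variables are positive. Choose distinct negative variables $q_\chi$ for the formulas $\chi$. In $\rho$, replace each negated subformula that is not in the scope of another negation as follows: $\neg\Box_i\chi$ becomes $\neg\Box_iq_\chi$, and any other $\neg\chi$ becomes $\neg q_\chi$. The resulting separated rule is denoted by $\rho^s$.
\end{definition}

For example, the separation of $\Box p\to\neg\Box\neg p$ has the form $\Box p\to\neg\Box q$. The second operation eliminates a negative variable.

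\begin{definition}[Resolution]
For each $J\subseteq I$ let $\Pi_J/\alpha_J$ be a separated rule. Let $q$ be a negative variable, and let $p,r$ be distinct positive variables occurring in none of these rules. Obtain $\theta[J]$ from $\theta$ by replacing $\neg q$ with $p$, and replacing $\neg\Box_iq$ with $r\to r$ if $i\in J$ and with $r$ if $i\notin J$. The \emph{resolvent} of these rules on $q$ is the separated rule
\[
\{t[J]: J\subseteq I,\ t\in\Pi_J\}\ \Big/\ r\vee\bigvee_{J\subseteq I}\alpha_J[J].
\]
\end{definition}

\begin{definition}
For a set $\mR$ of non-iterative rules, $\mR^*$ is the least set that contains $\rho^s$ for all $\rho\in\mR$ and is closed under resolvents and under substituting variables for variables of the same kind.
\end{definition}

\begin{remark}
The variable $r$ stands in for a falsum constant, which the language lacks. If $\mR$ consists of axioms, so does $\mR^*$.
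\end{remark}

\subsection{Local semantics}

A prime theory says whether $X$ is a negative neighborhood only when $X$ is the rejection set of a formula. We therefore need structures in which the negative neighborhoods are partially specified.

\begin{definition}
A \emph{local structure} is a tuple $\fs=\langle W,w,R,(P_i,Q_i)_{i\in I}\rangle$ with $w\in W$, $P_i\subseteq\mP W$ and $Q_i\subseteq R\subseteq\mP W$. It is \emph{total} if $R=\mP W$.

An \emph{assignment} $h$ for a separated rule chooses $h(p)\subseteq W$ for each of its positive variables and $h(\neg q)\in R$ for each of its negative variables. It extends to terms by the Boolean operations. Under $h$,
\begin{itemize}
\item a term $t$ is true iff $w\in h(t)$;
\item $\Box_it$ is true iff $h(t)\in P_i$;
\item $\neg\Box_iq$ is true iff $h(\neg q)\in Q_i$;
\end{itemize}
and $\wedge,\vee,\to$ are classical. We say that $\fs$ \emph{satisfies} the rule if every assignment giving all premises the value $W$ makes the conclusion true.
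\end{definition}

By Remark~\ref{r-free}, a frame validates a separated rule iff at each world $w$ the total structure with $P_i=N_i^+(w)$ and $Q_i=N_i^-(w)$ satisfies it.

\begin{definition}
An \emph{enlargement} of $\fs$ is a local structure with the same $W$, $w$ and $P_i$, with $R'\supseteq R$, and with $Q_i'\cap R=Q_i$ for all $i$. A set $\mS$ of separated rules is \emph{extendible} if every finite local structure satisfying $\mS$ has a total enlargement satisfying $\mS$.
\end{definition}

\subsection{Soundness}

\begin{theorem}[Soundness]\label{t-sound}
Let $\mR$ be a set of non-iterative rules. Then $\eclon+\mR\subseteq\eclon+\mR^*$, and $\mR$ and $\mR^*$ are valid in the same frames.
\end{theorem}

\begin{proof}
Substituting $\chi$ for $q_\chi$ turns $\rho^s$ into $\rho$. This gives the inclusion, and shows that frames for $\mR^*$ validate $\mR$.

Suppose a frame validates $\rho$, and let $\mu$ be a model on it. Since $\rho$ is non-iterative, no $\chi$ for which $q_\chi$ occurs in $\rho^s$ begins with a modal operator. So there is a model $\mu'$ with $[p]^+_{\mu'}=[p]^+_\mu$ for all positive $p$ and $[\chi]^-_{\mu'}=[q_\chi]^-_\mu$ for all these $\chi$. The premises and conclusion of $\rho$ have the same verification sets in $\mu'$ as those of $\rho^s$ have in $\mu$. Hence the frame validates $\rho^s$.

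Substitutions preserve validity, so only resolvents remain. Let a total structure satisfy all the rules $\Pi_J/\alpha_J$, and let $h$ give the premises of their resolvent the value $W$. If $p$ does not occur in the resolvent, choose $h(p)$ arbitrarily. If $r$ is true, so is the conclusion. Otherwise put $h(\neg q)=h(p)$ and $J=\{i:h(p)\in Q_i\}$. Then all members of $\Pi_J$ have value $W$, so $\alpha_J$ is true. By the choice of $J$, the formula $\alpha_J[J]$ has the same truth value as $\alpha_J$.
\end{proof}

\subsection{Completeness}

\begin{lemma}[Enlargement]\label{l-enl}
For every set $\mR$ of non-iterative rules, $\mR^*$ is extendible.
\end{lemma}

\begin{proof}
Let $\fs$ be finite and satisfy $\mR^*$, and let $Z\in\mP W\setminus R$. It suffices to add the single set $Z$ to $R$. For $J\subseteq I$, let $\fs_J$ be the enlargement with $R'=R\cup\{Z\}$ in which $Z\in Q_i'$ iff $i\in J$.

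Suppose that each $\fs_J$ violates a rule $\Pi_J/\alpha_J$ of $\mR^*$ under an assignment $h_J$. By closure under substitution of variables, we may assume that all negative variables with value $Z$ have been replaced by one variable $q$, and that the rules have no other variable in common. Let $h$ agree with the $h_J$ on the variables other than $q$, and put $h(p)=Z$ and $h(r)=\varnothing$. This is an assignment in $\fs$ for the resolvent on $q$, because the remaining negative variables have values in $R$.

We have $h(t[J])=h_J(t)=W$ for $t\in\Pi_J$. Moreover, $\alpha_J[J]$ has the truth value that $\alpha_J$ has in $\fs_J$ under $h_J$, so it is false. As $r$ is false too, $\fs$ violates the resolvent, a contradiction. Hence some $\fs_J$ satisfies $\mR^*$.
\end{proof}

\begin{lemma}[Canonicity]\label{l-can}
Let $\mS$ be an extendible set of separated rules such that $L=\eclon+\mS$ is non-trivial. Then $L$ is canonical, and every non-theorem with $n$ subformulas fails in an $L$-frame with at most $4^n$ worlds.
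\end{lemma}

\begin{proof}
\emph{Step 1: finite local structures.} Let $\Psi$ be a finite non-empty set closed under subformulas, and put $\Phi=\Psi\cup\{\neg\psi:\psi\in\Psi\}$. Then $\Phi$ is closed under subformulas, and $\neg\Box_i\psi\in\Phi$ implies $\neg\psi\in\Phi$. Let $B$ be the closure of $\Phi$ under $\wedge,\vee,\to$. For prime $\Gamma$ and $\theta\in B$, whether $\theta\in\Gamma$ depends only on $\Gamma\cap\Phi$. Put
\[
W_\Phi=\{\Gamma\cap\Phi:\Gamma\in W_L,\ \Phi\nsubseteq\Gamma\},
\qquad
|\theta|=\{\Gamma\cap\Phi\in W_\Phi:\theta\in\Gamma\}.
\]
The map $|\cdot|$ on $B$ commutes with $\wedge,\vee,\to$. A prime theory including $\Phi$ includes $B$. Hence, by Lemma~\ref{l-prime}, $|\theta|=W_\Phi$ iff $\theta\in L$, and so $|\theta|=|\theta'|$ iff $\theta\leftrightarrow\theta'\in L$. Since $|\bigwedge\Phi|=\varnothing$, the sets $|\theta|$ form a field of sets. This field separates the points of the finite set $W_\Phi$, so it is $\mP W_\Phi$.

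Given $\Gamma\in W_L$ with $\Phi\nsubseteq\Gamma$, define a local structure on $W_\Phi$ with distinguished point $\Gamma\cap\Phi$ by
\begin{gather*}
R=\{|\neg\psi|:\neg\psi\in\Phi\},\qquad
P_i=\{|\theta|:\theta\in B,\ \Box_i\theta\in\Gamma\},\\
Q_i=\{|\neg\psi|:\neg\psi\in\Phi,\ \neg\Box_i\psi\in\Gamma\}.
\end{gather*}
By $(\ax{Ext})$ and $(\neg\ax{Ext})$, for $\theta\in B$ and $\neg\psi\in\Phi$ we have
\begin{equation}\label{e-loc}
|\theta|\in P_i\iff\Box_i\theta\in\Gamma,
\qquad
|\neg\psi|\in Q_i\iff\neg\Box_i\psi\in\Gamma .
\end{equation}

This structure satisfies $\mS$. Indeed, given an assignment $h$ for a rule $\Pi/\alpha$ in $\mS$, choose a substitution $\sigma$ with $\sigma p\in B$, $|\sigma p|=h(p)$, $\neg\sigma q\in\Phi$ and $|\neg\sigma q|=h(\neg q)$. Then $h(t)=|\sigma t|$ for all terms $t$ of the rule, and by \eqref{e-loc} the formula $\alpha$ is true iff $\sigma\alpha\in\Gamma$. If all premises have value $W_\Phi$, then $\sigma\Pi\subseteq L$, so $\sigma\alpha\in L\subseteq\Gamma$.

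By extendibility there is a total enlargement $\fs(\Gamma,\Phi)$ satisfying $\mS$. It still satisfies \eqref{e-loc}.

\emph{Step 2: finite frames.} Let $\ph\notin L$, and let $\Psi$ be its set of subformulas. Then $|\ph|\neq W_\Phi$, and $W_\Phi$ has at most $4^n$ elements. For each $s\in W_\Phi$ choose a prime $\Gamma_s$ with $\Gamma_s\cap\Phi=s$, and take $N_i^+(s)$ and $N_i^-(s)$ from $\fs(\Gamma_s,\Phi)$. This is an $L$-frame. Take a model on it in which $[x]^+=|x|$ for all variables $x\in\Phi$, and $[\chi]^-=|\neg\chi|$ whenever $\neg\chi\in\Phi$ and $\chi$ does not begin with a modal operator.

We show $[\theta]^+=|\theta|$ for $\theta\in\Phi$ by induction on length. The only cases that are not immediate are $\Box_i\psi$ and $\neg\Box_i\psi$. In the first we have $[\psi]^+=|\psi|$ by the induction hypothesis, and in the second we have $[\psi]^-=[\neg\psi]^+=|\neg\psi|$. In both, the claim follows from \eqref{e-loc}. Thus $\ph$ does not hold in this model.

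\emph{Step 3: the canonical frame.} Fix $\Gamma\in W_L$. We need a total structure on $W_L$, with distinguished point $\Gamma$, that satisfies $\mS$ and whose families satisfy \eqref{e-can}. Regard the statements ``$X\in P_i$'' and ``$X\in Q_i$'', for $X\subseteq W_L$, as propositional atoms. Each instance of \eqref{e-can}, and each rule of $\mS$ under a given assignment, is a condition on finitely many atoms. By compactness it suffices to satisfy all of $\mS$ together with \eqref{e-can} for finitely many formulas.

Choose $\Psi$ as in Step 1, containing these formulas and some formula outside $\Gamma$. Choose $\iota:W_\Phi\to W_L$ with $\iota(s)\cap\Phi=s$ for all $s$ and $\iota(\Gamma\cap\Phi)=\Gamma$. Put $X\subseteq W_L$ into $P_i$, respectively $Q_i$, iff $\iota^{-1}X$ belongs to the corresponding family of $\fs(\Gamma,\Phi)$. The map $\iota^{-1}$ is a Boolean homomorphism, and $\Gamma\in X$ iff $\Gamma\cap\Phi\in\iota^{-1}X$. Hence the new structure satisfies $\mS$. Finally, $\iota^{-1}[\psi]_L^+=|\psi|$ and $\iota^{-1}[\psi]_L^-=|\neg\psi|$ for $\psi\in\Psi$, so \eqref{e-loc} gives \eqref{e-can} for these formulas.
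\end{proof}

\begin{theorem}[Completeness]\label{t-main}
Let $\mR$ be any set of non-iterative rules. Put $L=\eclon+\mR$ and $L^*=\eclon+\mR^*$, and let $\mK$ be the class of $L$-frames.
\begin{enumerate}
\item For all $\Gamma$ and $\ph$, we have $\Gamma\vDash_\mK\ph$ iff $\Gamma\vdash_{L^*}\ph$.
\item Each $\ph\notin L^*$ with $n$ subformulas fails in a frame from $\mK$ with at most $4^n$ worlds. If $\mR$ is finite, $L^*$ is decidable.
\item If $L$ is non-trivial, the following are equivalent:
\begin{enumerate}
\item $L$ is canonical;
\item $L$ is complete;
\item $L$ is weakly complete;
\item $L$ has the finite model property;
\item $L$ is closed under all instances of the rules in $\mR^*$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{t-sound}, $\mK$ is the class of $L^*$-frames. If $L^*$ is trivial, then $\mK$ is empty, and 1 and 2 are clear. Otherwise 1 and the size bound follow from Lemmas~\ref{l-enl} and~\ref{l-can} and Theorem~\ref{t-VS}. Decidability follows since the validity of a rule in a finite frame depends on finitely many choices of sets.

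For 3, note that (e) means $L=L^*$, which gives (a) and (d) by the same lemmas. By Theorem~\ref{t-VS}, (a) implies (b). Each of (b) and (d) implies (c). Finally, (c) and 1 give $L=L(\mK)=L^*$.
\end{proof}

Lemma~\ref{l-can} also yields a sufficient condition that can be read off the rules.

\begin{corollary}\label{c-guard}
Let $\mS$ be a set of separated rules, and let $J\subseteq I$. Suppose that, for each rule in $\mS$ and each of its negative variables $q$, the conclusion is true whenever $\neg\Box_iq$ is true exactly for $i\in J$. If $\eclon+\mS$ is non-trivial, it is canonical and has the finite model property. In particular, this holds for every non-trivial extension by negation-free non-iterative rules.
\end{corollary}

\begin{proof}
Enlarge a local structure satisfying $\mS$ by putting each set outside $R$ into $Q_i$ iff $i\in J$. An assignment giving some $\neg q$ a value outside $R$ makes the conclusion true, and all other assignments behave as before. So $\mS$ is extendible.
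\end{proof}

\begin{remark}
Section 2 of \cite{VS} uses a simpler semantics, without the functions $N_i^-$ and the rule $(\neg\ax{Ext})$, in which all rejection sets are free. There, replacing the outermost negated subformulas of a rule by new variables, one for each subformula, does not change its frames. Theorem~\ref{t-main} holds for that semantics with these negation-free rules in place of $\mR^*$. The proof is that of Lemma~\ref{l-can} with $R$ and the $Q_i$ omitted.
\end{remark}

\section{Axiomatic extensions of \textsf{CLoNE}}\label{s-ext}

\subsection{Monomodal and multimodal axioms}

We turn to the axioms of \cite[Lemmas 3.1--3.3]{VS}, writing $\ax V$ and $\ax V^-$ for their $\ax M_\vee$ and $\ax M^-_\vee$. Introduce \emph{nodes} $i^+$ and $i^-$ for $i\in I$, and one more node $e$. The nodes $i^+$ and $e$ are called \emph{positive}. Some axioms contribute an edge between nodes, as shown in the last column.

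\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
$\ax M_i$ & $\Box_i(p\wedge p')\to\Box_ip\wedge\Box_ip'$ & \\
$\ax C_i$ & $\Box_ip\wedge\Box_ip'\to\Box_i(p\wedge p')$ & \\
$\ax K_i$ & $\Box_i(p\to p')\to(\Box_ip\to\Box_ip')$ & \\
$\ax V_i$ & $\Box_i(p\vee p')\to\Box_ip\vee\Box_ip'$ & \\
$\ax T_i$ & $\Box_ip\to p$ & $(i^+,e)$\\
$\ax 4_i$ & $\Box_ip\to\Box_i\Box_ip$ & \\
$\ax D_{ij}$ & $\Box_ip\to\Box_jp$ & $(i^+,j^+)$\\ \hline
$\ax M^-_i$ & $\Box_i(\neg q\wedge\neg q')\to\neg\Box_iq\wedge\neg\Box_iq'$ & $(i^+,i^-)$\\
$\ax C^-_i$ & $\neg\Box_iq\wedge\neg\Box_iq'\to\Box_i(\neg q\wedge\neg q')$ & $(i^-,i^+)$\\
$\ax V^-_i$ & $\Box_i(\neg q\vee\neg q')\to\neg\Box_iq\vee\neg\Box_iq'$ & $(i^+,i^-)$\\
$\ax T^-_i$ & $\neg\Box_iq\to\neg q$ & $(i^-,e)$\\
$\ax D^-_{ij}$ & $\neg\Box_iq\to\neg\Box_jq$ & $(i^-,j^-)$\\
$\ax{I1}_{ij}$ & $\neg\Box_iq\to\Box_j\neg q$ & $(i^-,j^+)$\\
$\ax{I2}_{ij}$ & $\Box_i\neg q\to\neg\Box_jq$ & $(i^+,j^-)$
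\end{tabular}
\end{center}

Fix a set $S$ of these axioms, and let $S_0$ be $S$ without the axioms $\ax4_i$. All members of $S_0$ are separated. Let $\preceq$ be the reflexive and transitive closure of the edges contributed by $S$. Let $\preceq_0$ be defined in the same way from the axioms $\ax T_i$ and $\ax D_{ij}$ in $S$ alone.

In a local structure, put $F_{i^+}=P_i$, $F_{i^-}=Q_i$ and $F_e=\up\{w\}$. By giving all variables of an axiom the same value, we see that in any structure satisfying $S_0$,
\begin{equation}\label{e-edge}
a\preceq b\quad\text{implies}\quad F_a\cap R\subseteq F_b .
\end{equation}

\begin{definition}\label{d-bal}
The set $S$ is \emph{balanced} if the following hold for all $i,k\in I$.
\begin{enumerate}
\item[(B1)] The relations $\preceq$ and $\preceq_0$ agree on positive nodes.
\item[(B2)] If $\ax M_i^-\in S$, there is $j$ with $i^+\preceq j^+\preceq i^-$ and $\ax M_j\in S$.
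\item[(B3)] If $\ax V_i^-\in S$ and $i^-\preceq b$ for some positive node $b$, there is $j$ with $i^+\preceq j^+\preceq i^-$ and $\ax V_j\in S$.
\item[(B4)] If $\ax C_i^-\in S$ and $k^+\preceq i^-$, there is $j$ with $k^+\preceq j^+\preceq i^+$ such that
\begin{enumerate}
\item[(a)] $i^-\preceq j^+$ and $\ax C_j\in S$; or
\item[(b)] $i^-\preceq j^+$, $\ax K_j\in S$, and $\ax M_m\in S$ for some $m$ with $k^+\preceq m^+\preceq j^+$; or
\item[(c)] $i^-\preceq e$, $j^+\preceq e$ and $\ax V_j\in S$.
\end{enumerate}
\end{enumerate}
\end{definition}

The logic $L=\eclon+S$ is never trivial, since all the axioms are valid in the one-world frame whose n-functions all have the value $\{W\}$.

\begin{lemma}\label{l-suff}
If $S$ is balanced, every local structure satisfying $S_0$, finite or not, has a total enlargement satisfying $S_0$.
\end{lemma}

\begin{lemma}\label{l-nec}
If $S$ is not balanced, $L$ is not weakly complete.
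\end{lemma}

\begin{lemma}\label{l-four}
Suppose that $S$ contains $\ax M_i$ for every $i$, or contains none of the axioms $\ax M_i,\ax K_i,\ax V_i$. Then there are n-functions $N_i^+$ on $W_L$ that satisfy the first half of \eqref{e-can} and validate the negation-free axioms in $S$.
\end{lemma}

The three lemmas are proved in the appendix.

\begin{theorem}[Classification]\label{t-class}
Let $S$ be a set of axioms from the table, and let $L=\eclon+S$.
\begin{enumerate}
\item If $S$ contains no $\ax4_i$, then $L$ is complete iff $S$ is balanced. In that case $L$ is canonical and decidable, and has the finite model property.
\item If $S$ satisfies the hypothesis of Lemma~\ref{l-four}, with or without axioms $\ax4_i$, then $L$ is complete iff it is canonical iff $S$ is balanced.
\end{enumerate}
\end{theorem}

\begin{proof}
Balance is necessary in both parts by Lemma~\ref{l-nec}. Suppose $S$ is balanced. Part 1 follows from Lemmas~\ref{l-suff} and~\ref{l-can} and Theorem~\ref{t-main}.

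For part 2, take the functions $N_i^+$ of Lemma~\ref{l-four}. At $\Gamma\in W_L$ consider the local structure with $P_i=N_i^+(\Gamma)$, with $R$ the set of all $[\psi]^-_L$, and with $Q_i=\{[\psi]_L^-:\neg\Box_i\psi\in\Gamma\}$. By $(\neg\ax{Ext})$, the $Q_i$ satisfy the second half of \eqref{e-can}. The axioms containing $\neg$ have only negative variables, so an assignment for one of them corresponds to a substitution instance, which belongs to $\Gamma$. Thus the structure satisfies $S_0$. The total enlargements given by Lemma~\ref{l-suff} form an $L$-frame satisfying \eqref{e-can}.
\end{proof}

\begin{corollary}
The extension of $\eclon$ by a single axiom from the table is complete iff the axiom is not of the form $\ax M_i^-$.
\end{corollary}

\begin{proof}
The set $\{\ax M_i^-\}$ violates (B2), and all other singletons are balanced. The set $\{\ax4_i\}$ falls under part 2 of the theorem, and the others under part 1.
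\end{proof}

\begin{remark}
The axiom $\Box_i(\neg q\wedge p)\to\neg\Box_iq$ has the same frames as $\ax M_i^-$. By Corollary~\ref{c-guard} with $J=I$, it axiomatizes their logic.
\end{remark}

\begin{remark}
The exact condition for $\ax K_i$ is that $X\in P_i$ and $\overline X\cup Y\in P_i$ imply $Y\in P_i$. Closure under supersets and intersections, which is the condition given in \cite[Lemma 3.1]{VS}, is sufficient but not necessary. The family $\{\{w\}\}$ on a two-element set shows this.
\end{remark}

\subsection{Two limitative results}

No effective test like Definition~\ref{d-bal} exists for all non-iterative axioms. The proof codes computations in a propositional calculus, in the tradition of \cite{LP}.

\begin{proposition}\label{p-undec}
It is undecidable whether the extension of $\eclon$ by a given finite set of non-iterative axioms is complete.
\end{proposition}

\begin{proof}
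It is undecidable whether a two-counter machine, started in state $0$ with empty counters, reaches its halting state $f$ \cite{Minsky}. Fix distinct variables $x,y,z,u,r$. Put $\underline0=z\vee z$ and $\underline{n+1}=\underline n\wedge z$, and write $\langle\ph,\psi,\chi\rangle$ for $\neg(\ph\to(\psi\to\chi))$. Given a machine, let $L$ have the axioms $\Box u\to\alpha$, where $\alpha$ is one of the following:
\begin{itemize}
\item $\langle\underline0,\underline0,\underline0\rangle$ and $\langle\underline f,x,y\rangle\to r$;
\item $\langle\underline s,x,y\rangle\to\langle\underline t,x\wedge z,y\rangle$, if state $s$ increments the first counter and moves to $t$;
\item $\langle\underline s,\underline0,y\rangle\to\langle\underline t,\underline0,y\rangle$ and $\langle\underline s,x\wedge z,y\rangle\to\langle\underline{t'},x,y\rangle$, if $s$ moves to $t$ when the first counter is zero, and otherwise decrements it and moves to $t'$;
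\item the corresponding formulas for the second counter.
\end{itemize}
The verification set of $\langle\underline0,\underline0,\underline0\rangle$ can be chosen empty, whatever $[u]^+$ is. So every $L$-frame has $N_1^+(w)=\varnothing$ for all $w$, and validates $\Box u\to r$.

If the machine halts, following its computation gives $\Box u\to r\in L$. Every axiom of $L$ is an instance of this formula. So $L=\eclon+\{\Box u\to r\}$, which is complete by Corollary~\ref{c-guard}.

Suppose it does not halt. Put $\#(\ph\wedge\psi)=\#\ph+1$, and $\#\ph=0$ if $\ph$ is not a conjunction. Then $\#\sigma\underline n=n$ for every substitution $\sigma$. Take a model on $W=\{w\}$ with $N_1^+(w)=\mP W$ and $[r]^+=\varnothing$, in which $[\ph\to(\psi\to\chi)]^-=W$ iff the machine reaches the configuration $(\#\ph,\#\psi,\#\chi)$. All instances of the axioms hold in it, but $\Box u\to r$ does not. By Remark~\ref{r-free}, $\Box u\to r\notin L$.
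\end{proof}

The set $\mR^*$ is in general infinite. The next theorem shows that no finite set of valid rules can take its place, even for axioms from the table.

\begin{theorem}\label{t-nfa}
Let $\mK$ be the class of frames for $\ax V_1^-$, $\ax D_{12}^-$ and $\ax C_2^-$. Let $m\in\mathbb N$, and let $\mR$ be any set of rules valid in $\mK$, iterative or not, each with at most $m$ variables. Then $\eclon+\mR\neq L(\mK)$.
\end{theorem}

\begin{proof}
We first show that, for every $n\geq1$, the class $\mK$ validates
\[
\delta_n:=\Box p_1\wedge\dots\wedge\Box p_n\to\Diamond(p_1\wedge\dots\wedge p_n).
\]
Consider the total structure at a world. By $\ax D_{12}^-$ and $\ax C_2^-$, the intersection of two members of $Q_1$ lies in $P_2$. Let $U_1,\dots,U_n\in P_1$, put $X_l=U_1\cap\dots\cap U_l$, and suppose $X_n\notin P_2$. By $\ax V_1^-$ we have $X_1\in Q_1$. If $X_l\in Q_1$ and $l<n$, let $Z=(U_{l+1}\setminus X_l)\cup X_n$. Since $Z\cap X_l=X_n$, we have $Z\notin Q_1$. Since $Z\cup X_{l+1}=U_{l+1}$, the axiom $\ax V_1^-$ gives $X_{l+1}\in Q_1$. By induction $X_n\in Q_1$, so $X_n\in P_2$, a contradiction.

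Now let $n>2^m$, and define a frame $\mW$ on $W=\{0,\dots,n\}$. At each $v\geq1$ all n-functions have the value $\up\{v\}$. At $0$ put
\[
N_1^+(0)=\{W\setminus\{v\}:1\leq v\leq n\},\qquad
N_i^+(0)=\{X:X\nsubseteq\{0\}\}\quad(i\neq1),
\]
and $N_i^-(0)=\{W\}$ for all $i$. For $v\geq1$, obtain $\mW_v$ from $\mW$ by deleting $W\setminus\{v\}$ from $N_1^+(0)$ and changing each $N_i^-(0)$ to $\up\{v\}$. In $\mW_v$ we have $N_1^+(0)\subseteq\up\{v\}\subseteq N_2^+(0)$, so $\mW_v\in\mK$.

Call a model \emph{full} if all its rejection sets equal $W$. On $\mW$ and on each $\mW_v$, any choice of verification sets for the variables determines a unique full model.

Take $\rho\in\mR$ and a full model $\mu$ on $\mW$. As $n>2^m$, two distinct worlds $v,v'\geq1$ verify the same variables of $\rho$. By induction they verify the same formulas in these variables, so no such formula has verification set $W\setminus\{v\}$. A second induction shows that these formulas have the same verification sets in $\mu$ as in the corresponding full model on $\mW_v$. Hence the conclusion of $\rho$ holds in $\mu$ if its premises do.

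Composing a full model with a substitution gives a full model, so the same is true of all instances of $\rho$. Therefore all of $\eclon+\mR$ holds in every full model on $\mW$. But $\delta_n$ fails at $0$ when $[p_v]^+=W\setminus\{v\}$ for $1\leq v\leq n$.
\end{proof}

\section{Philosophical remarks}\label{s-phil}

The framework of \cite{VS} is meant to support deontic logics that tolerate moral dilemmas. Read $\Box$ as obligation and $\Diamond$ as possibility. Then ``ought implies can'' is $\ax D_{12}$ and aggregation is $\ax C_1$. By Theorem~\ref{t-class} their logic is complete and decidable, so arguments from these two principles can be assessed in the frames or in the calculus with the same outcome.

This is not so for $\Box p\to\neg\Box\neg p$, the principle that denies conflicts of obligation. It is suggested in \cite[Section 3.1]{VS} that this formula has no frame condition. Since validity quantifies over all choices of rejection sets, it does have one. By Theorem~\ref{t-sound} it has the same frames as $\Box p\to\neg\Box q$, namely those in which $N_1^+(w)\neq\varnothing$ implies $N_1^-(w)=\mP W$. In such frames a single obligation makes every statement of obligation false. The calculus does not have this consequence. On a one-world frame whose n-functions all have the value $\{W\}$, the models with $[\ph]^-=\overline{[\ph]^+}$ for all $\ph$ verify every instance of the principle, and some of them refute $\Box p\to\neg\Box q$. Here incompleteness seems to count against the frames rather than against the axiom.

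Bridge principles also need care. Each of $\Box\neg q\to\neg\Diamond q$ and $\neg\Diamond q\to\neg q$ yields a complete logic, but together they violate (B1). Their frames validate $\Box p\to p$, and adding this axiom restores completeness. That is acceptable for necessity, but not for obligation.

\section{Final remarks}\label{s-final}

We have seen that the theorems of Lewis and Surendonk fail over $\clon$, and that separation and resolution supply exactly the missing theorems. For non-trivial non-iterative logics, the canonicity hypothesis of \cite{VS} is necessary as well as sufficient.

Some questions are not settled here. In the presence of $\ax4$, balance is always necessary for completeness, but we have proved sufficiency only in the two cases of Lemma~\ref{l-four}. The axioms in Proposition~\ref{p-undec} negate compound formulas, and we do not know whether completeness is decidable for finite sets of separated axioms. Finally, we have not treated the semantics for $\mathsf{CLuN}$ and $\mathsf{CLaN}$, in which verification and rejection sets constrain each other.

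\appendix

\section*{Technical Appendix}

\subsection*{Proof of Lemma \ref{l-suff}}

\begin{proof}
Call $i$ \emph{unbounded} if there is no positive node $b$ with $i^-\preceq b$. Given a local structure satisfying $S_0$, put each $Z\notin R$ into $Q_i$ iff $i$ is unbounded or $Z\in P_k$ for some $k$ with $k^+\preceq i^-$. From now on $Q_i$ and $F_a$ refer to this total enlargement, while $R$ is the original domain. The negation-free axioms are unaffected.

We claim that $a\preceq b$ implies $F_a\subseteq F_b$. For positive $a,b$ this follows from (B1), and for members of $R$ it is \eqref{e-edge}. Consider $Z\in F_a\setminus R$ in the remaining cases, noting that no edge leaves $e$.
\begin{itemize}
\item If $a=k^+$ and $b=j^-$, then $Z\in Q_j$ by definition.
\item If $a=i^-$ and $i$ is unbounded, then $b=j^-$ with $j$ unbounded, so $Z\in Q_j$.
\item If $a=i^-$ and $i$ is not unbounded, then $Z\in P_k$ for some $k^+\preceq i^-\preceq b$, and an earlier case applies.
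\end{itemize}
The claim gives all the axioms $\ax T^-,\ax D^-,\ax{I1},\ax{I2}$ in $S$. Three schemes remain.

\begin{enumerate}
\item Let $\ax M_i^-\in S$ and $X\cap Y\in P_i$. For $j$ as in (B2) we have $X\cap Y\in P_j$, so $X,Y\in P_j\subseteq Q_i$.

\item Let $\ax V_i^-\in S$ and $X\cup Y\in P_i$. If $i$ is unbounded, then either $X,Y\in R$ and the original structure gives the conclusion, or one of them is outside $R$ and hence in $Q_i$. Otherwise take $j$ as in (B3). Then $X\cup Y\in P_j$, so $X$ or $Y$ lies in $P_j\subseteq Q_i$.

\item Let $\ax C_i^-\in S$ and $X,Y\in Q_i$. If $X,Y\in R$ we are done, so assume $Y\notin R$. Since $i^-\preceq i^+$, the index $i$ is not unbounded, and $Y\in P_k$ for some $k^+\preceq i^-$. Take $j$ as in (B4). Then $Y\in P_j\subseteq P_i$, and it suffices to show $X\cap Y\in P_j$.

In case (a) we have $X\in P_j$, and $\ax C_j$ applies. In case (b), the set $\overline X\cup(X\cap Y)$ includes $Y\in P_m$, so it lies in $P_m\subseteq P_j$. Since $X\in P_j$, the axiom $\ax K_j$ applies. In case (c) we have $w\in X$, and all members of $P_j$ contain $w$, so $Y\setminus X\notin P_j$. Now apply $\ax V_j$ to $Y=(X\cap Y)\cup(Y\setminus X)$.\qedhere
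\end{enumerate}
\end{proof}

\subsection*{Proof of Lemma \ref{l-nec}}

\begin{proof}
For each of the four conditions we give a formula valid in all $L$-frames, and a model that refutes it although all instances of $S$ hold there. By Remark~\ref{r-free} the formula is not in $L$. In each case validity follows from \eqref{e-edge}, together with the axiom named in the condition, if any. For a positive node $b$, let $b(p)$ be $\Box_jp$ if $b=j^+$, and $p$ if $b=e$.

\medskip\noindent\emph{Failure of (B1).}
There is a positive node $b$ with $i^+\preceq b$ but $i^+\not\preceq_0b$. The formula is $\Box_ip\to b(p)$. Let $W=\{w,v\}$, where $v\neq w$ if $b=e$, and $v=w$ otherwise. Let $N_k^+$ have the constant value $\up\{v\}$ if $i^+\preceq_0k^+$, and $\varnothing$ otherwise. Let each $N_k^-$ have the constant value $\varnothing$, let all rejection sets be empty, and put $[p]^+=\{v\}$.

The axioms containing $\neg$ have false antecedents. All axioms $\ax M,\ax C,\ax K,\ax V,\ax4$ hold, as do the axioms $\ax D$ in $S$. If $\ax T_k\in S$ and $i^+\preceq_0k^+$, then $i^+\preceq_0e$, so $b\neq e$ and $v=w$. Hence the axioms $\ax T$ in $S$ hold too. The formula fails at $w$.

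\medskip\noindent\emph{A construction for the other cases.}
Suppose we are given $w\in W$, $X\subseteq W$, and families $F_a\subseteq\mP W$ for all nodes $a$, with $F_e=\up\{w\}$, such that:
\begin{enumerate}
\item[(i)] $a\preceq b$ implies $F_a\subseteq F_b$;
\item[(ii)] each $F_{j^+}$ satisfies those of $\ax M_j,\ax C_j,\ax K_j,\ax V_j$ that are in $S$, and is closed under $Z\mapsto Z\cup\{w\}$;
\item[(iii)] if $\ax M_j^-\in S$ and $X\setminus\{w\}\in F_{j^+}$, then $X\cup\{w\}\in F_{j^-}$.
\end{enumerate}
Put $N_j^\pm(w)=F_{j^\pm}$, and $N_j^\pm(v)=\up\{v\}$ for $v\neq w$. Take any model in which $[\chi]^-=X$ for all $\chi$ not beginning with a modal operator. We check that all instances of $S$ hold in it.

At $v\neq w$ the operators act as the identity on verification and rejection, so all the axioms are true there. At $w$, the negation-free axioms follow from (i) and (ii). For $\ax4_j$, note that $[\ph]^+\in F_{j^+}$ implies $[\Box_j\ph]^+=[\ph]^+\cup\{w\}$. Every rejection set is $X\setminus\{w\}$ or $X\cup\{w\}$. So the union and the intersection of two rejection sets are each equal to one of the two. The axioms containing $\neg$ therefore follow from (i), together with (iii) in the case of $\ax M_j^-$.

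\medskip\noindent\emph{Failure of (B2) for $i$.}
The formula is $\Box_i(\neg q\wedge p)\to\neg\Box_iq$. Let $W=\{w,v\}$ with $v\neq w$, and put
\[
F_a=\begin{cases}
\up\{w\} & \text{if $a=e$, or $i^+\preceq j^+\preceq a$ for some $j$ with $\ax M_j\in S$},\\
\{\{w\}\} & \text{for all other $a$ with $i^+\preceq a$},\\
\varnothing & \text{otherwise.}
\end{cases}
\]
Condition (i) is clear. The families $\up\{w\}$ and $\varnothing$ satisfy $\ax M,\ax C,\ax K,\ax V$, and $\{\{w\}\}$ satisfies $\ax C,\ax K,\ax V$. This gives (ii). Condition (iii) is vacuous, because all members of these families contain $w$. Since (B2) fails, $F_{i^-}=\{\{w\}\}$. With $X=W$ and $[p]^+=\{w\}$, the formula fails at $w$.

\medskip\noindent\emph{Failure of (B3) for $i$ and $b$.}
The formula is $\Box_i(\neg q\vee p)\to\neg\Box_iq\vee b(p)$. Use the preceding definition with $\ax V_j$ in place of $\ax M_j$, and with $\{W\}$ in place of $\{\{w\}\}$. The family $\{W\}$ satisfies $\ax M,\ax C,\ax K$, so (i)--(iii) hold as before. Now $F_{i^-}=\{W\}$, and no family contains $\{v\}$. With $X=\{w\}$ and $[p]^+=\{v\}$, the formula fails at $w$.

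\medskip\noindent\emph{Failure of (B4) for $i$ and $k$.}
We may assume that (B2) holds. The formula is $\neg\Box_iq\wedge\Box_kp\to\Box_i(\neg q\wedge p)$. Let $W=\{w,x,y,u\}$, with the following conventions.
\begin{itemize}
\item If $i^-\preceq e$, the four points are distinct, $X=\{w,x\}$ and $Y=\{w,y\}$.
\item Otherwise $w,x,u$ are distinct, $y=w$, $X=\{x\}$ and $Y=\{w\}$.
\end{itemize}
Since $k^+\preceq i^-\preceq i^+$, each $j\in I$ belongs to exactly one cell of the following table. Let $G_j$ be the entry in that cell.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{cl|cc}
 & & j^+\preceq e & j^+\not\preceq e\\ \hline
0 & k^+\not\preceq j^+ & \varnothing & \varnothing\\
1 & k^+\preceq j^+\preceq i^+,\ i^-\not\preceq j^+ & \up Y & \up\{y\}\\
2 & i^-\preceq j^+\preceq i^+ & \up X\cup\up Y & \up\{x\}\cup\up\{y\}\\
3 & k^+\preceq j^+,\ j^+\not\preceq i^+ & \up\{w\} & \mP W
\end{array}
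\]
The left cell of row 2 is used only if $i^-\preceq e$, and then $w\in X$. So the entries in use increase downwards and to the right, and those on the left are included in $F_e=\up\{w\}$.

Call $j$ \emph{trimmed} if it is in row 1 or 2 and there is no $m$ with $\ax M_m\in S$ and $k^+\preceq m^+\preceq j^+$. Put $F_{j^+}=\{Z\in G_j:u\notin Z\}$ if $j$ is trimmed, and $F_{j^+}=G_j$ otherwise. Let $F_{j^-}$ be the union of all $F_{l^+}$ with $l^+\preceq j^-$, with $X$ added as a member if $i^-\preceq j^-$.

For (i), let $j^+\preceq l^+$. Then the cell of $l$ is weakly below and weakly to the right of that of $j$. If $l$ is trimmed, then $j$ is trimmed or in row 0. Hence $F_{j^+}\subseteq F_{l^+}$. Furthermore $X\in F_b$ for every positive $b$ with $i^-\preceq b$. Indeed, such a node is $e$ or belongs to row 2 or 3, we have $u\notin X$, and $b\preceq e$ implies $w\in X$. The inclusions involving negative nodes now follow from the definition of the $F_{j^-}$.

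For (ii), closure under adding $w$ is clear. We check the four axioms.
\begin{itemize}
\item If $\ax M_j\in S$, then $j$ is not trimmed, and $G_j$ is closed under supersets.
\item If $\ax C_j\in S$, then $j$ is not in row 2, since (a) fails. The other entries are closed under intersections, and trimming preserves this.
\item Let $\ax K_j\in S$. If $j$ is trimmed, the condition is vacuous, since $A$ and $\overline A\cup B$ cannot both omit $u$. Otherwise $j$ is not in row 2, since (b) fails. Then $F_{j^+}$ is empty or of the form $\up Z$, and satisfies $\ax K$.
\item Let $\ax V_j\in S$. If $i^-\preceq e$, then $j$ is not in the left cell of row 1 or 2, since (c) fails. If $i^-\not\preceq e$, then $\up Y=\up\{w\}$ and the left cell of row 2 is unused. So $G_j$ is $\varnothing$, $\mP W$, or a union of families $\up\{z\}$. These satisfy $\ax V$, and trimming preserves this.
\end{itemize}

For (iii), let $\ax M_j^-\in S$. By (B2) there is $l$ with $\ax M_l\in S$ and $F_{j^+}\subseteq F_{l^+}\subseteq F_{j^-}$. So every superset of a member of $F_{j^+}$ lies in $F_{j^-}$.

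Finally, put $[p]^+=Y$. We have $X\in F_{i^-}$, and $Y\in F_{k^+}$ because $k$ is in row 1 or 2. The index $i$ is in row 2, so each member of $F_{i^+}$ contains $x$ or $y$. The set $X\cap Y$ contains neither, and the formula fails at $w$.
\end{proof}

\subsection*{Proof of Lemma \ref{l-four}}

\begin{proof}
Both constructions are familiar from the classical setting; see \cite{Kopnev} for the first and \cite{Hansen} for the second.

If $S$ contains none of the $\ax M_i,\ax K_i,\ax V_i$, put $N_i^+(\Gamma)=\{[\ph]_L^+:\Box_i\ph\in\Gamma\}$. The first half of \eqref{e-can} holds by $(\ax{Ext})$. Every neighborhood has the form $[\ph]^+_L$. So the conditions for the axioms $\ax C,\ax T,\ax D,\ax4$ in $S$ follow from the fact that $\Gamma$ contains all their instances.

Now suppose that $S$ contains every $\ax M_i$. By $(\ax{Ext})$ the operators are monotone: $\ph\to\psi\in L$ implies $\Box_i\ph\to\Box_i\psi\in L$. Call an $L$-theory $\Delta$, possibly trivial, an \emph{$i$-witness} for $\Gamma$ if $\Box_i\delta\in\Gamma$ for all $\delta\in\Delta$. Let $[\Delta]$ be the set of prime theories including $\Delta$. Put $X\in N_i^+(\Gamma)$ iff $[\Delta]\subseteq X$ for some $i$-witness $\Delta$ for $\Gamma$.

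If $\Box_i\ph\in\Gamma$, the theory generated by $\ph$ is an $i$-witness. Conversely, $[\Delta]\subseteq[\ph]_L^+$ implies $\ph\in\Delta$ by Lemma~\ref{l-prime}. This gives the first half of \eqref{e-can}. It remains to check the negation-free axioms that lie in $S$.
\begin{enumerate}
\item The cases $\ax M_i$ and $\ax D_{ij}$ are immediate. For $\ax T_i$, every $i$-witness for $\Gamma$ is included in $\Gamma$.

\item If $\ax C_i\in L$, the theory generated by two $i$-witnesses is an $i$-witness, so $N_i^+(\Gamma)$ is closed under intersections. If $\ax K_i\in S$, then monotonicity applied to $p\to(p'\to p\wedge p')$ gives $\ax C_i\in L$. Closure under supersets and intersections then validates $\ax K_i$.

\item For $\ax V_i$, let $\Delta$ be an $i$-witness with $[\Delta]\subseteq X\cup Y$. By Zorn's lemma we may take $\Delta$ to be a maximal $i$-witness. Suppose $\ph\vee\psi\in\Delta$ but $\ph,\psi\notin\Delta$. By maximality and monotonicity there is $\delta\in\Delta$ such that neither $\Box_i(\delta\wedge\ph)$ nor $\Box_i(\delta\wedge\psi)$ is in $\Gamma$. This contradicts $\ax V_i$, as $(\delta\wedge\ph)\vee(\delta\wedge\psi)\in\Delta$. So $\Delta$ is prime or trivial. A prime theory has no proper non-trivial extension, since it contains $\ph\to\psi$ for all $\psi$ whenever it omits $\ph$. Thus $[\Delta]$ has at most one element, and is included in $X$ or in $Y$.

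\item For $\ax4_i$, let $\Delta$ be an $i$-witness for $\Gamma$ with $[\Delta]\subseteq X$. Let $\Delta'$ consist of all $\chi$ such that $\Box_i\delta\to\chi\in L$ for some $\delta\in\Delta$. By monotonicity $\Delta'$ is a theory, and by monotonicity and $\ax4_i$ it is an $i$-witness for $\Gamma$. Moreover, $\Delta$ is an $i$-witness for every $\Gamma'\in[\Delta']$. Hence $\{\Gamma':X\in N_i^+(\Gamma')\}$ includes $[\Delta']$ and belongs to $N_i^+(\Gamma)$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
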